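# Double Interpolation Imposes a Speed Limit: Sharp Lower Bounds for Core AFD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Wu, Qu and Wang observed that each optimally selected parameter of the adaptive Fourier decomposition (AFD) in $H^2(\mathbb D)$ is a double zero of the current remainder. Their Double AFD divides out both zeros, while Core AFD divides out only one. We show that the zero left behind limits the speed of Core AFD on every $f$ that is not a multiple of a Szegő kernel. The $n$-term errors $E_n$ of such an $f$ satisfy
$$\sum_{n\ge1}2^{-n}\log(1/E_n)<\infty .$$
If $f$ also lies in $H^p$, $p>2$, or in a Hardy–Sobolev space of positive order, then $E_n\ge\exp(-C\beta^n)$ with an explicit $\beta\in(1,2)$. For bounded functions $\beta$ is the golden ratio. If $f$ is holomorphic across the unit circle, then $E_n$ decays at most geometrically. All these bounds are sharp: every rate they permit is reached or exceeded by some such $f$ in the class concerned. The same sharp limits hold for Double AFD if a third zero is required at every step. Without that requirement Double AFD has no speed limit, even on entire functions.

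## 1. Introduction: AFD and Its Surplus Zeros

Let $H^2$ be the Hardy space of the unit disc $\mathbb D$, with norm $\|\cdot\|$. For $a\in\mathbb D$ put
$$e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad \phi_a(z)=\frac{z-a}{1-\bar az},$$
so that $\langle g,e_a\rangle=\sqrt{1-|a|^2}\,g(a)$. We call a function *non-elementary* if it is not of the form $ce_a$ with $c\in\mathbb C$, $a\in\mathbb D$.

Fix an integer $m\ge1$. An *$m$-AFD* of $f\in H^2$ consists of points $a_k\in\mathbb D$ and functions $f_k\in H^2$, $k\ge 1$, with $f_1=f$ and
$$f_k=c_ke_{a_k}+\phi_{a_k}^mf_{k+1},\qquad c_k=\langle f_k,e_{a_k}\rangle,\qquad |c_k|=\max_{a\in\mathbb D}|\langle f_k,e_a\rangle|. \tag{1}$$
Ties may be broken in any way. Iterating (1) gives
$$f=\sum_{k=1}^nc_kB_k+f_{n+1}\prod_{k=1}^n\phi_{a_k}^m,\qquad B_k=e_{a_k}\prod_{l<k}\phi_{a_l}^m .$$
The $B_k$ are orthonormal, and $\|f_k\|^2=|c_k|^2+\|f_{k+1}\|^2$. The error after $n$ terms is $E_n=\|f_{n+1}\|$.

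The case $m=1$ is the Core AFD of Qian and Wang [9]. Qian, Wu, Qu and Wang [11, Lemma 1] proved that if $g\in H^2$ and $a$ maximizes $|\langle g,e_a\rangle|$, then $g-\langle g,e_a\rangle e_a$ is divisible by $\phi_a^2$ in $H^2$. This is the one-pole case of the Hermite conditions for best rational approximation [7]. Consequently every $f$ has a $2$-AFD, called Double AFD or D-AFD. A weighted version appears in [8].

We say that an $m$-AFD has *surplus zeros* if
$$f_{k+1}(a_k)=0\qquad\text{for every }k\ge1. \tag{2}$$
By the lemma just quoted, **Core AFD always has surplus zeros**. For a D-AFD with distinct parameters, (2) says that the $k$-th partial sum matches $f$, $f'$ and $f''$ at $a_k$. In other words, double interpolation improves to triple interpolation at the newest node.

The standard rate estimates for both algorithms are upper bounds of order $n^{-1/2}$ for absolutely summable combinations of the $e_a$ [10, 11], following DeVore and Temlyakov [6]. In the experiments of [11], D-AFD is about twice as fast as Core AFD. The last section of that paper asks for a rigorous comparison and discusses whether the order of interpolation can be raised.

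The lower bounds known to us are of other kinds. Those in [1, 2] concern best rational approximation, whose error vanishes eventually on rational functions. Borodin and Kopecká showed that greedy algorithms can be arbitrarily slow on suitable elements [3], and that certain decreasing sequences are not sequences of best rational deviations in $H^2$ [4].

We prove lower bounds that hold for each non-elementary signal, and we construct signals that meet them. Besides $H^p$ we use the Hardy–Sobolev spaces $W^s$, with
$$\|g\|_{W^s}^2=\sum_{n\ge0}(1+n)^{2s}|\hat g(n)|^2 .$$
Call a sequence $\delta_n\in(0,1]$ *attainable in a class $X$* if some non-elementary $f\in X$ has an $m$-AFD with surplus zeros such that $E_n\le\delta_n$ for all $n\ge1$. For every fixed $m$, and in particular for Core AFD, Theorems 1–4 give the following complete description.

| Class $X$ | $(\delta_n)$ is attainable if and only if |
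|---|---|
| $H^2$ | $\sum_n2^{-n}\log(1/\delta_n)<\infty$ |
| $H^p$, $2<p<\infty$ | $\log(1/\delta_n)=O(\beta^n)$, where $\beta>1$, $\beta^2-\beta=p/(p-1)$ |
| $H^\infty$ | $\log(1/\delta_n)=O(\beta^n)$, where $\beta=(1+\sqrt5)/2$ |
| $W^s$, $s>0$ | $\log(1/\delta_n)=O(\beta^n)$, where $\beta>1$, $\beta^2-\beta=2/(1+2s)$ |
| holomorphic near $\overline{\mathbb D}$ | $\log(1/\delta_n)=O(n)$ |

The first condition has the same form as Brjuno's condition in small divisor theory [5].

**Remark 1.** The number $2$ has a geometric origin. The function $f_{k+1}$ can vanish at $a_k$ only through cancellation between later terms. In the simplest situation two kernels cancel, and $a_k$ lies about midway between their parameters in the hyperbolic metric. Distances between parameters can then at most double at each step, and these distances control how fast the coefficients can fall. Lemma 3 makes this idea work for arbitrary signals.

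The paper is arranged as follows. §2 contains three technical lemmas. The lower bounds are proved in §3 for $H^2$, in §4 for $H^p$ and $W^s$, and in §5 for functions holomorphic across the circle. In §6 we construct the extremal signals. In §7 we draw the consequences for D-AFD and pose two questions.

## 2. Technical Lemmas

Put $\rho(a,b)=|\phi_a(b)|$ and $\eta(a,b)=|\langle e_a,e_b\rangle|$. Then $\rho^2+\eta^2=1$, and $\eta=1/\cosh d$, where $d=\operatorname{artanh}\rho$ is the hyperbolic metric. Since $\cosh(x+y)\le2\cosh x\cosh y$,
$$\eta(a,c)\ge\tfrac12\,\eta(a,b)\,\eta(b,c). \tag{3}$$
Note that $\eta(0,a)=\sqrt{1-|a|^2}$, and that $\langle\Theta g,e_a\rangle=\Theta(a)\langle g,e_a\rangle$ for $\Theta\in H^\infty$.

The first lemma is a partial converse of [11, Lemma 1].

**Lemma 1.** *If $g=ce_a+\phi_a^2h$, with $c\ne0$ and $\|h\|\le|c|/2$, then $a$ is the only maximizer of $z\mapsto|\langle g,e_z\rangle|$.*

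*Proof of Lemma 1.* The value at $a$ is $|c|$. If $\rho=\rho(a,z)>0$, then
$$|\langle g,e_z\rangle|\le|c|\big(\sqrt{1-\rho^2}+\rho^2/2\big)<|c|.\qquad\blacksquare$$

Let $Sg=(g-g(0))/z$. The $H^2$-adjoint of multiplication by $\phi_a$ is
$$T_a=(S-\bar aI)(I-aS)^{-1}.$$
As $T_ae_a=0$ and $T_a(\phi_ag)=g$, relation (1) gives $f_{k+1}=T_{a_k}^mf_k$. For $r\ge1$ write $\|g\|_{(r)}^2=\sum_n r^{2n}|\hat g(n)|^2$.

**Lemma 2.** *In every $m$-AFD:*

(i) *the norms $\|f_k\|_{W^s}$ ($s>0$) and $\|f_k\|_{(r)}$ ($r\ge1$) are non-increasing in $k$;*

(ii) $|c_{k+1}|\le2^{m+2}|c_k|$.

*Proof of Lemma 2.* (i) The operator $S$ is a contraction for each of these Hilbert norms. In any such norm $\|\cdot\|_*$,
$$\|(I-aS)h\|_*^2-\|(S-\bar aI)h\|_*^2=(1-|a|^2)\big(\|h\|_*^2-\|Sh\|_*^2\big)\ge0 .$$
Hence $T_a$ is a contraction too.

(ii) Let $a=a_k$ and $h=f_{k+1}/e_a$. Then $|\langle f_{k+1},e_z\rangle|=\eta(a,z)|h(z)|$, and (1) gives
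$$\rho(a,z)^m\eta(a,z)|h(z)|\le2|c_k|.$$
Where $\rho\ge1/2$, we get $\eta|h|\le2^{m+1}|c_k|$. On the circle $\rho=1/2$ we get $|h|\le2^{m+2}|c_k|$, and the maximum principle extends this bound to its interior. ∎

A *pair* will mean $(k,q)$ with $1\le k<q$ and $c_q\ne0$. For $k<l$ put
$$\tau(k,l)=|c_l|\,\eta(a_k,a_l),\qquad\text{and let } K=6m .$$

**Lemma 3.** *Consider an $m$-AFD with surplus zeros and with $E_n\to0$. Let $(k,q)$ be a pair and $\tau=\tau(k,q)$. There is a pair $(i,j)$ with $i>k$ such that*
$$\|f_n\|\ge K^{-(n-k)}\tau\qquad(k<n\le i), \tag{4}$$
*and such that one of the following holds:*

(A) *$j=q$ and $\eta(a_k,a_i)\ge K^{-(i-k)}$;*

(B) *both $\tau(k,i)$ and $\tau(k,j)$ are at least $K^{-(i-k)}\tau$, and either $q\in\{i,j\}$ or $i\ge k+2$.*

*Proof of Lemma 3.* For $k<n\le q$, inequality (4) follows from $\|f_n\|\ge|c_q|\ge\tau$. So if some $i$ with $k<i<q$ satisfies $\eta(a_k,a_i)\ge K^{-(i-k)}$, we are done by (A).

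Assume there is no such $i$. Since $\rho\ge1-\eta^2$,
$$\prod_{k<l<q}\rho(a_k,a_l)^m\ge1-m\sum_{n\ge1}K^{-2n}\ge\frac12 .$$
For $l>k$ define
$$t_l=c_l\langle e_{a_l},e_{a_k}\rangle\prod_{k<n<l}\phi_{a_n}(a_k)^m .$$
Then $|t_l|\le\tau(k,l)\le|c_l|\to0$, and $T:=|t_q|\ge\tau/2$. Expand $f_{k+1}$ by (1) and use $\langle f_{k+1},e_{a_k}\rangle=0$. This gives
$$\Big|\sum_{k<l<n}t_l\Big|\le\|f_n\|\qquad(n>k). \tag{5}$$
Letting $n\to\infty$, we find $\sum_{l\ne q}|t_l|\ge T$.

List the nonzero $t_l$ with $l\ne q$ in order of non-increasing modulus, as $t_{l_1},t_{l_2},\dots$. Since $\sum_{\nu\ge1}3^{-\nu}=1/2$, there is a least $\nu$ with $|t_{l_\nu}|\ge3^{-\nu}T$.

Let $i<j$ be the two largest of the $\nu+1$ indices $q,l_1,\dots,l_\nu$. Then $i\ge k+\nu$ and
$$|t_i|,\ |t_j|\ \ge\ 3^{-\nu}\tau/2\ \ge\ K^{-\nu}\tau .$$
If $\nu=1$ then $q\in\{i,j\}$, and otherwise $i\ge k+2$. This proves (B).

For $k+\nu\le n\le i$, inequality (4) follows from $\|f_n\|\ge|c_i|\ge K^{-\nu}\tau$. It remains to treat $q<n<k+\nu$. Here the sum in (5) contains $t_q$ and fewer than $\nu$ other terms. By the minimality of $\nu$, the moduli of those other terms add up to at most $T/2$. Thus $\|f_n\|\ge T/2\ge\tau/4$, which gives (4). ∎

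If $f$ is non-elementary, then $f_2\ne0$, so $c_2\ne0$ and $(1,2)$ is a pair. Under the hypotheses of Lemma 3, repeated application produces a *chain* of pairs starting at $(1,2)$. The intervals $k<n\le i$ belonging to its steps $(k,q)\to(i,j)$ partition $\{2,3,\dots\}$.

## 3. The Speed Limit in $H^2$

**Theorem 1.** *Let $f\in H^2$ be non-elementary. Every $m$-AFD of $f$ with surplus zeros satisfies*
$$\prod_{n=1}^\infty E_n^{\,2^{-n}}\ \ge\ (6m)^{-6}\,|c_2|\,|\langle e_{a_1},e_{a_2}\rangle|\ >\ 0 .$$
*In particular, $\sum_n2^{-n}\log(1/E_n)<\infty$.*

*Proof of Theorem 1.* We first check that $E_n\to0$ in any $m$-AFD. The remainders $g_n=f-\sum_{k<n}c_kB_k$ converge in norm, since $\sum|c_k|^2<\infty$. For each $a\in\mathbb D$,
$$|\langle g_n,e_a\rangle|\le|\langle f_n,e_a\rangle|\le|c_n|\to0,$$
so their limit is zero. Hence Lemma 3 applies.

Both sides of the asserted inequality are homogeneous of degree one, so assume $\|f\|=1$. Define the non-negative quantities
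$$L_n=-\log\|f_n\|,\qquad u(k,q)=-\log\tau(k,q).$$
For a step $(k,q)\to(i,j)$ of the chain, (4) reads
$$L_n\le u(k,q)+(n-k)\log K\qquad(k<n\le i). \tag{6}$$
We claim that also
$$L_i+u(i,j)\le2u(k,q)+3(i-k)\log K. \tag{7}$$
In case (A), inequality (3) gives $\tau(i,q)\ge\frac12K^{-(i-k)}\tau(k,q)$, and we combine this with (6) for $n=i$. In case (B), it gives
$$\|f_i\|\,\tau(i,j)\ge|c_i||c_j|\,\eta(a_i,a_j)\ge\tfrac12\tau(k,i)\tau(k,j)\ge\tfrac12K^{-2(i-k)}\tau(k,q)^2 .$$
So (7) holds in both cases.

Multiply (6) by $2^{-n}$ for $k<n<i$, multiply (7) by $2^{-i}$, and add. Since $\sum_{k<n<i}2^{-n}+2^{1-i}=2^{-k}$, we obtain
$$\sum_{k<n\le i}2^{-n}L_n+2^{-i}u(i,j)\le2^{-k}u(k,q)+3\log K\sum_{k<n\le i}(n-1)2^{-n}.$$
These inequalities telescope along the chain. As $u\ge0$ and $\sum_{n\ge2}(n-1)2^{-n}=1$,
$$\sum_{n\ge2}2^{-n}L_n\le\tfrac12u(1,2)+3\log K .$$
Now multiply by $2$ and use $L_{n+1}=\log(1/E_n)$. ∎

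## 4. The Speed Limit in $H^p$ and in Hardy–Sobolev Spaces

In this section $X$ is either $W^s$ with $s>0$, or $H^p$ with $2<p\le\infty$. In the second case put $s=\frac12-\frac1p$. Define $\beta\in(1,2)$ by
$$\beta(\beta-1)=\frac2{1+2s}. \tag{8}$$
This agrees with the table in §1.

**Lemma 4.** *For $f\in X$ there is $C\ge1$ such that every $m$-AFD of $f$ satisfies $|c_k|\le C^k(1-|a_k|^2)^s$ for all $k$.*

*Proof of Lemma 4.* Let $X=H^p$. The standard estimate $|g(a)|\le(1-|a|^2)^{-1/p}\|g\|_{H^p}$ gives
$$|c_k|\le(1-|a_k|^2)^s\|f_k\|_{H^p}.$$
Moreover,
$$\|e_a\|_{H^p}\le\|e_a\|_{H^\infty}^{1-2/p}\le2(1-|a|^2)^{-s}. \tag{9}$$
Hence (1) yields $\|f_{k+1}\|_{H^p}\le3\|f_k\|_{H^p}$, and the assertion follows.

Let $X=W^s$. Write $g=f_k$, $a=a_k$, $J=\lceil s\rceil$ and $h=4^{J+1}(1-|a|^2)$. By Lemma 2(i), it suffices to prove $|c_k|\le2h^s\|g\|_{W^s}$. This is clear if $h\ge1$. Otherwise put $t=1-h$ and
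$$G(z)=\sum_{l=0}^J(-1)^l\binom Jl g(t^lz).$$
We have $\hat G(n)=(1-t^n)^J\hat g(n)$ and $(1-t^n)^J\le(nh)^s$, so $\|G\|\le h^s\|g\|_{W^s}$.

For $l\ge1$ we have $1-|t^la|^2\ge h$. The maximality of $|c_k|$ therefore gives $|g(t^la)|\le|c_k|h^{-1/2}$. Consequently
$$|c_k|=\sqrt{1-|a|^2}\,|g(a)|\le\|G\|+2^J|c_k|\sqrt{\frac{1-|a|^2}{h}}=\|G\|+\frac{|c_k|}2 .\qquad\blacksquare$$

**Theorem 2.** *Let $f\in X$ be non-elementary. For every $m$-AFD of $f$ with surplus zeros there is a constant $C$ such that*
$$E_n\ge\exp(-C\beta^n)\qquad(n\ge1).$$

*Proof of Theorem 2.* Assume $\|f\|=1$ and keep the notation of §3. Constants $C$ may change from line to line but do not depend on the indices. Put
$$y_l=-\log\eta(0,a_l)\ge0,\qquad v_l=y_l-\log|c_l|\ge0,$$
where $v_l$ is used only when $c_l\ne0$. By (3), every pair $(k,l)$ satisfies
$$|u(k,l)-v_l|\le y_k+\log2. \tag{10}$$
Lemma 4 gives $(1+2s)y_l\le v_l+Cl$. By (8), this implies
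$$\tfrac2\beta\,y_l\le(\beta-1)v_l+Cl. \tag{11}$$

To each pair attach the number
$$\Phi(k,q)=\tfrac2\beta\,y_k+v_q\ge0 .$$
We claim that every step $(k,q)\to(i,j)$ of the chain satisfies
$$\Phi(i,j)\le\beta^{i-k}\Phi(k,q)+Ci. \tag{12}$$

In case (A) we have $j=q$, and $y_i\le y_k+Ci$ by (3). So (12) holds.

In case (B), two applications of (10) show that both $v_i$ and $v_j$ are at most $v_q+2y_k+Ci$. Also, by (11),
$$\Phi(i,j)\le(\beta-1)v_i+v_j+Ci .$$
If $q\in\{i,j\}$, one of $v_i,v_j$ equals $v_q$. Since $\beta-1<1$, we get
$$\Phi(i,j)\le\beta v_q+2y_k+Ci=\beta\,\Phi(k,q)+Ci .$$
Otherwise $i\ge k+2$, and
$$\Phi(i,j)\le\beta v_q+2\beta y_k+Ci\le\beta^2\Phi(k,q)+Ci .$$
This proves (12).

Divide (12) by $\beta^i$. Since $\sum_i i\beta^{-i}<\infty$, the numbers $\beta^{-k}\Phi(k,q)$ are bounded along the chain. By (10) and $\beta<2$, we have $u(k,q)\le\Phi(k,q)+\log2$. Now (6) gives $L_n\le C\beta^n$ for every $n\ge2$. ∎

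## 5. The Speed Limit for Functions Holomorphic across the Circle

**Theorem 3.** *Let $R>1$, and let $f$ be non-elementary and holomorphic near the disc $|z|\le R^4$. Every $m$-AFD of $f$ with surplus zeros satisfies*
$$E_n\ge\frac{E_1^2}{\|f\|_{(R^4)}}\,\lambda^n\qquad(n\ge1),$$
*where $E_1>0$, and $\lambda>0$ depends only on $R$ and $m$.*

*Proof of Theorem 3.* Here all constants depend only on $R$ and $m$. Let $R\le r\le R^2$, and put $N_k=\|f_k\|_{(r)}$ and $\sigma_k=\sqrt{1-|a_k|^2}$. By Lemma 2(i), each $f_k$ is holomorphic in $|z|<R^4$, and $N_{k+1}\le N_k$. We claim that for $k\ge2$,
$$|c_k|\le C\sigma_kN_k,\qquad |c_k|\le C\sigma_{k-1}N_k,\qquad \sigma_{k-1}\sigma_k|c_k|\le2N_{k+1}. \tag{13}$$

The first inequality, which also holds for $k=1$, follows from $\sup_{\mathbb D}|g|\le(1-R^{-2})^{-1/2}\|g\|_{(r)}$.

The second follows from $|c_k|\le N_k$ if $|a_{k-1}|\le R^{-1/2}$. Suppose that $|a_{k-1}|>R^{-1/2}$. For the norm $\|\cdot\|_{(r)}$, the operator $S$ has norm at most $1/R$. So $T_{a_{k-1}}$ is invertible, and its inverse has norm at most $2/(R^{-1/2}-R^{-1})$. Hence $N_{k-1}\le CN_k$. By Lemma 2(ii),
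$$|c_k|\le C|c_{k-1}|\le C\sigma_{k-1}N_{k-1}\le C\sigma_{k-1}N_k .$$

For the third, take the inner product of (1) with $e_{a_{k-1}}$ and use $f_k(a_{k-1})=0$. This gives $|c_k|\eta(a_{k-1},a_k)\le\|f_{k+1}\|\le N_{k+1}$. Now apply (3) with middle point $0$.

Multiplying the three inequalities in (13), we obtain
$$|c_k|^3\le CN_k^2N_{k+1}.$$

Suppose $r|a_k|\ne1$. On $|z|=r$, both $|e_{a_k}|$ and $|\phi_{a_k}|$ are at most
$$\omega_k(r)=\frac{1+R^2}{\big|1-r|a_k|\big|}\ge1 .$$
Identity (1) holds on this circle by analytic continuation. Therefore
$$N_k\le\omega_k|c_k|+\omega_k^mN_{k+1}\le C\omega_k^mN_k^{2/3}N_{k+1}^{1/3},$$
and so $N_k\le C\omega_k^{3m}N_{k+1}$. Iterating, we find that for all but finitely many $r\in[R,R^2]$,
$$E_1\le N_2\le C^n\,\|f_{n+1}\|_{(R^2)}\prod_{k=2}^n\omega_k(r)^{3m}. \tag{14}$$

The integrals $\int_R^{R^2}\log\omega_k(r)\,dr$ are bounded by a constant. Indeed, the denominator of $\omega_k$ is at least $1/2$ when $|a_k|\le1/(2R^2)$, and is at least $\big|r-1/|a_k|\big|/(2R^2)$ otherwise.

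Take logarithms in (14) and average over $r$. This gives $E_1\le C^n\|f_{n+1}\|_{(R^2)}$. Finally, by the Cauchy–Schwarz inequality and Lemma 2(i),
$$\|f_{n+1}\|_{(R^2)}^2\le\|f_{n+1}\|\,\|f_{n+1}\|_{(R^4)}\le E_n\|f\|_{(R^4)} .\qquad\blacksquare$$

## 6. Signals That Reach the Limits

All parameters in this section are real. We use the formulas
$$\langle e_{\tanh x},e_{\tanh y}\rangle=\frac1{\cosh(x-y)},\qquad \phi_{\tanh x}(\tanh y)=\tanh(y-x). \tag{15}$$

Given points $a_k$ and numbers $c_k$ with $0<|c_{k+1}|\le|c_k|/4$, define
$$f_k=\sum_{j\ge k}c_je_{a_j}\prod_{k\le l<j}\phi_{a_l}^m,\qquad f=f_1. \tag{16}$$
Suppose these functions satisfy (2). Then $f_k=c_ke_{a_k}+\phi_{a_k}^2h$ with $\|h\|=\|f_{k+1}\|\le|c_k|/\sqrt{15}$. By Lemma 1, (16) is the unique $m$-AFD of $f$. As $f_2\ne0$, the function $f$ is non-elementary. Thus we only have to arrange (2).

**Lemma 5.** *Let $0<\gamma_{k+1}\le\gamma_k/4$ and $\Delta_k=\log(\gamma_{k+1}/\gamma_{k+2})$ for $k\ge1$. Suppose that real numbers $D_k$ satisfy*
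$$2D_k-D_{k+1}=\Delta_k,\qquad D_{k+1}-D_k\ge4,\qquad D_1\ge m+2. \tag{17}$$
*Then there are $c_k=\pm\gamma_k$ and $d_k\in[D_k-1,D_k+1]$ such that the points*
$$a_k=\tanh x_k,\qquad x_k=\sum_{l<k}(-1)^ld_l,$$
*are distinct and the functions (16) satisfy (2).*

*Proof of Lemma 5.* Choose the signs successively so that $(-1)^{m(k+1)}c_{k+1}c_{k+2}<0$ for $k\ge1$. Let $Q=\prod_k[D_k-1,D_k+1]$, with the product topology. Each $d\in Q$ determines points $a_k$ and functions $f_k$.

Put $h_k=d_{k+1}-d_k\ge2$, and note that $d_k\ge m+1$. We have $|x_{k+2}-x_k|=h_k$. Moreover, $|x_j-x_k|\ge h_k$ for all $j\ge k+2$:

- If $j-k$ is even, this distance is $h_k+h_{k+2}+\dots+h_{j-2}$.
- If $j-k$ is odd, it is at least $d_k+h_{k+1}$. Since $d_k-h_k\ge\Delta_k-3$, this is at least $h_k+\Delta_k-1\ge h_k$.

In particular the $a_k$ are distinct. By (15), (16) and $\sum_{j\ge k+3}\gamma_j\le\gamma_{k+2}/3$,
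$$\langle f_{k+2},e_{a_k}\rangle=\frac{c_{k+2}(1+\theta_k)}{\cosh h_k},\qquad -\tfrac13\le\theta_k\le\tfrac13 .$$
The function $\theta_k$ is continuous on $Q$, being a uniformly convergent series of continuous functions. Hence
$$\langle f_{k+1},e_{a_k}\rangle=\frac{c_{k+1}}{\cosh d_k}+(-1)^{m(k+1)}(\tanh d_k)^m\,\frac{c_{k+2}(1+\theta_k)}{\cosh h_k}.$$
The two terms have opposite signs. Their sum vanishes exactly when
$$\Delta_k=2d_k-d_{k+1}+\xi_k(d), \tag{18}$$
where
$$\xi_k(d)=\log(1+\theta_k)+m\log\tanh d_k+\log\frac{1+e^{-2d_k}}{1+e^{-2h_k}} .$$
We have
$$|\xi_k|\le\log\tfrac32+3me^{-2m-2}+e^{-4}<1 .$$

Define
$$\Psi(d)_k=\tfrac12\big(d_{k+1}+\Delta_k-\xi_k(d)\big).$$
By (17), $|\Psi(d)_k-D_k|\le1$, so $\Psi$ maps $Q$ continuously into itself. Tychonoff's theorem [12] states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. A fixed point of $\Psi$ solves (18) for every $k$. ∎

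**Theorem 4.** *Fix $m\ge1$. In each case below there is a non-elementary $f$ that has a unique $m$-AFD. This $m$-AFD has surplus zeros, and its errors are as stated.*

(i) *Given $\delta_n\in(0,1]$ with $\sum_n2^{-n}\log(1/\delta_n)<\infty$, one can take $f\in H^2$ with $E_n\le\delta_n$ for all $n\ge1$. If also $\delta_{n+1}\le\delta_n/5$ for all $n$, one can arrange $E_n=\delta_n$ for all $n\ge1$.*

(ii) *Given $X$ and $\beta$ as in §4 and any $M>0$, one can take $f\in X$ with $E_n\le\exp(-M\beta^n)$ for all $n\ge1$.*

(iii) *Given $0<\lambda\le1/4$, one can take a rational $f$ without poles in $\overline{\mathbb D}$ such that $E_n=\lambda^n$ for all $n\ge0$.*

*Proof of Theorem 4.* (i) Replacing $\delta_n$ by $5^{-n}\delta_1\cdots\delta_n$ preserves the convergence of the series. So it suffices to prove the second assertion.

Put $\delta_0=5\delta_1$ and $\gamma_k=(\delta_{k-1}^2-\delta_k^2)^{1/2}$. Then $\gamma_k\ge\sqrt{24}\,\delta_k\ge4\gamma_{k+1}$, and $\sum_k2^{-k}\Delta_k<\infty$. Set
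$$D_k=A2^k+\sum_{j\ge k}2^{k-j-1}\Delta_j .$$
Then $2D_k-D_{k+1}=\Delta_k$, and
$$D_{k+1}-D_k=D_k-\Delta_k\ge A2^k-\Delta_k .$$
Since $\Delta_k=O(2^k)$, condition (17) holds for large $A$. Lemma 5 gives a function with $E_n^2=\sum_{k>n}\gamma_k^2=\delta_n^2$.

(ii) Put $b=2s+2m$ and
$$\gamma_k=\exp(-2sA\beta^k-bk),\qquad D_k=A(1+\beta)\beta^k+b .$$
Then $\gamma_{k+1}\le\gamma_k/4$. By (8),
$$(1+\beta)(2-\beta)=2s\beta(\beta-1),$$
which is the identity needed for $2D_k-D_{k+1}=\Delta_k$. The rest of (17) holds for large $A$. Take also $A\ge M/(2s)$. Lemma 5 gives $f=\sum c_kB_k$ with
$$E_n\le2\gamma_{n+1}\le\exp(-M\beta^n).$$

It remains to show that $f\in X$. Summing the alternating geometric progression in $x_k$ gives
$$|x_k|\le A\beta^k+A\beta+b+k .$$
Let $w_k=\min_{l\le k}(1-|a_l|)$. Since $1-\tanh x\ge e^{-2x}$ for $x\ge0$,
$$w_k^{-s}\le C\exp(2sA\beta^k+2sk).$$
We claim that
$$\|B_k\|_X\le C\,3^{mk}w_k^{-s}. \tag{19}$$
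For $H^p$ this follows from (9). For $W^s$, let $r=1+w_k/2$. The function $B_k$ is holomorphic on $|z|\le r$. If $|\zeta|=1$ and $l\le k$, then $|1-a_l\zeta|=|\zeta-a_l|\ge w_k$. Therefore
$$|\phi_{a_l}(r\zeta)|\le3,\qquad |e_{a_l}(r\zeta)|\le2|e_{a_l}(\zeta)| .$$
Hence $\|B_k\|_{(r)}\le3^{mk}$. Since $(1+n)^s\le C_sw_k^{-s}r^n$ for all $n\ge0$, we obtain (19).

It follows that $\gamma_k\|B_k\|_X\le C(3e^{-2})^{mk}$. So the series for $f$ converges absolutely in $X$.

(iii) Choose $x>0$ with $\cosh(2x)\tanh^m(2x)=1/\lambda$, and let $a_k=(-1)^k\tanh x$. Put
$$c_1=\sqrt{1-\lambda^2},\qquad c_{k+2}=-(-1)^{mk}\lambda c_{k+1}\quad(k\ge0),$$
and define $f_k$ by (16). Since $a_{k+2}=a_k$, we have $\langle f_{k+2},e_{a_k}\rangle=c_{k+2}$. Thus
$$\langle f_{k+1},e_{a_k}\rangle=\frac{c_{k+1}}{\cosh2x}+(-1)^{mk}\tanh^m(2x)\,c_{k+2}=0 .$$
So (2) holds, and $E_n=\lambda^n$. As $c_{k+2}=(-1)^m\lambda^2c_k$, the series sums to
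$$f=\frac{c_1B_1+c_2B_2}{1-(-1)^m\lambda^2\phi_{a_1}^m\phi_{a_2}^m}.$$
This function is rational and has no poles in $\overline{\mathbb D}$. ∎

Theorems 1–3 prove the necessity of the conditions in the table of §1, and Theorem 4 proves their sufficiency.

## 7. Consequences for Double AFD, Concluding Remarks and Questions

**Theorem 5.** *For every sequence $\delta_n\in(0,1]$ there is a non-polynomial entire function $f$ with the following properties. Its D-AFD is unique and has errors $0<E_n\le\delta_n$ for all $n\ge1$. Every Core AFD of $f$ has errors $E_n\ge c\lambda^n$ for some $c,\lambda>0$.*

*Proof of Theorem 5.* Put $c_1=1$ and $c_{n+1}=\delta_1\cdots\delta_n/(4^nn!)$, and let
$$f(z)=\sum_{k\ge1}c_kz^{2k-2}.$$
This function is entire and not a polynomial, hence non-elementary. Since $c_{k+1}\le c_k/4$, Lemma 1 shows inductively that D-AFD selects $a_k=0$ at every step. Its errors satisfy $0<E_n\le2c_{n+1}\le\delta_n$. The assertion on Core AFD is Theorem 3. ∎

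**Example.** The same argument applies to $f(z)=(\sin z)/z$. Its D-AFD is its Taylor series, with $n$-term error at most $2/(2n+1)!$. Its Core AFD error is at least $c\lambda^n$.

**Remark 2.** These results give a rigorous sense in which D-AFD is superior to Core AFD: the limits in the table apply to Core AFD on every non-elementary signal of the class, and D-AFD is subject to none of them. They do not say that D-AFD is faster on every signal.

**Remark 3.** The case $m=2$ shows how far the interpolation property of D-AFD can be improved. By Theorem 4(i) and (ii), there are signals whose D-AFD has distinct parameters and interpolates to third order at the newest node at every step. By Theorems 1–3, the limits in the table apply to every such non-elementary signal.

**Remark 4.** Two questions remain open here. Theorem 4(i) prescribes the errors exactly when $\delta_{n+1}\le\delta_n/5$. Which sequences without this gap are exact error sequences of Core AFD? Also, Theorem 3 shows that $\liminf_nE_n^{1/n}$ has a positive absolute lower bound for Core AFD on non-constant entire functions. What is the best such bound?
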